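\documentclass[11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\D}{\mathcal D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Two-stage scrambled nets attain the optimal integration error for functions of bounded higher order variation}
\author{Claude}
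\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the smallest root mean square error with which
functions of bounded generalized Hardy--Krause variation on $[0,1]^s$ can be
integrated from $N$ values. Let $\alpha$ be the order of the variation and $p$
its exponent. For $1\le p<2$ the answer is $N^{-\alpha-1+1/p}$ in every
dimension, with no logarithmic factor. It is attained by an unbiased estimator
built from order-$d$ scrambled digital nets, $d>\alpha$, in which a pilot sample
decides where additional points are placed. For $p=1$ every linear rule, and
hence every randomized quasi-Monte Carlo rule, loses a factor
$(\log N)^{(s-1)/2}$. For $p\ge2$ and noninteger $\alpha$ this factor is
unavoidable for all algorithms, and ordinary scrambled nets of suitable order
are optimal. As a consequence, the optimal randomized error for functions with
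integrable mixed derivatives of order $\alpha$ is $N^{-\alpha}$.
\end{abstract}

\section{Scope of the results}

Dick \cite{Dick2011} obtained higher order convergence of the root mean square
error by scrambling a digital net in dimension $ds$ and interlacing its digits.
The erratum \cite{Erratum} confirms this for mixed Sobolev spaces, with a factor
$(\log N)^{(ds-1)/2}$, and withdraws the version for functions of bounded
variation. This raises two questions. What is the best possible error for
integrands of bounded higher order variation, and do scrambled nets attain it?

We study them for the variation of Section~\ref{sec:variation}, in which
differences are taken over arbitrary boxes. It measures the mixed derivatives up
to order $r\in\Nzero$ by a Vitali variation of exponent $1\le p<\infty$ and
order $\lambda$, where $1/p\le\lambda\le1$. Put
\[
 \alpha:=r+\lambda,\qquad \beta:=\alpha-\frac1p,\qquad
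 \rho:=\alpha+\min\Bigl(\frac12,1-\frac1p\Bigr).
\]
Thus $\rho=\beta+1$ for $p\le2$. The choice $\lambda=p=1$ gives the
Hardy--Krause variation of order $r+1$.

Let $e(N)$ be the smallest worst-case root mean square error on the unit ball of
this class, among all randomized algorithms that use at most $N$ function
values. The nodes may be chosen adaptively. Let $e^{\rm lin}(N)$ be the same
quantity for \emph{linear rules} $\sum_\nu w_\nu f(x_\nu)$, whose random nodes
and weights do not depend on $f$. We prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $p<2$, then $e(N)\asymp N^{-\rho}$. One unbiased estimator attains this
order for all $p<2$ and $\alpha<d$ at once (Theorem~\ref{thm:main}).
\item If $p<2$ and $\lambda=1/p$, then
$e^{\rm lin}(N)\asymp N^{-\rho}(\log N)^{(s-1)/2}$.
\item If $p\ge2$ and $\lambda<1$, then
$e(N)\asymp e^{\rm lin}(N)\asymp N^{-\rho}(\log N)^{(s-1)/2}$.
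\item For functions with an integrable mixed derivative of real order
$\alpha\ge1$, the optimal order is $N^{-\alpha}$ (Corollary~\ref{cor:sobolev}).
\end{enumerate}
The main result is (i). The upper bounds in (ii) and (iii) are attained by
scrambled nets.

For $\lambda=1$ and $p>1$ the class is a mixed Sobolev space. There the order
$N^{-\rho}$ is due to Ullrich \cite{Ullrich}, who analysed the randomized Frolov
rule of Krieg and Novak \cite{KN}. Theorems~2 and~15 in the arXiv version of
\cite{Ullrich} also list $p=1$, but the embedding used in their proof fails at
that endpoint. Corollary~\ref{cor:sobolev} shows that the order stated there is
impossible for linear rules when $s\ge2$, and correct for general algorithms.
For the other variation classes, the published upper bounds known to us contain
a logarithm or a factor $N^\eps$; see \cite[Chapter~13]{DP} for scrambled nets,
\cite{Pan} for medians of randomized nets, and \cite{BJ} for a method based on
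combinatorial discrepancy.

Allocating points to strata after a pilot sample is a classical device. Novak
\cite{Novak} and Heinrich \cite{Heinrich} showed that adaptive allocation
improves randomized integration of monotone functions and in mixed norm spaces,
respectively. Our new step is Lemma~\ref{lem:key}. It shows that a scrambled net
incurs its logarithmic loss only when the integrand is visibly rough on a set
that a pilot sample is likely to hit. Bounded variation confines such roughness
to a few thin slabs, which can be sampled more densely at little cost.

In what follows $b$ is a prime, $s,d\in\N$, $D:=ds$, and $I(f)$ is the integral
of $f$. Base-$b$ expansions never end in an infinite string of digits $b-1$.
Positive constants $C,c$ may depend on $b,s,d,\alpha,\beta,p$ and on the quality
parameter $t$ of the nets, but not on the integrand or the number of points.

\section{Digit interlacing and Walsh blocks}

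\subsection{The interlacing map}

For $z\in[0,1)^D$ with $z_j=\sum_{a\ge1}z_{j,a}b^{-a}$, put
\[
 \D_d(z)_i:=\sum_{h=1}^d\sum_{a\ge1}z_{(i-1)d+h,a}\,b^{-h-(a-1)d},
 \qquad1\le i\le s.
\]
We call the coordinates $(i-1)d+1,\ldots,id$ \emph{group} $i$. The map $\D_d$
preserves Lebesgue measure \cite[Section~3]{Erratum}, so
\[
 f_d:=f\circ\D_d
\]
has integral $I(f)$. Three features of the formula will be used. Each input
coordinate contributes a separate summand. Changing one input coordinate beyond
its first $n$ digits moves the output by at most $b^{-dn}$. Finally, the first
$n$ digits of the coordinates in group $i$ are the first $dn$ digits of
$\D_d(z)_i$.

\subsection{Blocks and oscillations}

For $n\in\Nzero$ let $n^-:=\max(n-1,0)$. For $\ell\in\Nzero^D$ define $\ell^-$
componentwise, and put $\abs\ell:=\sum_j\ell_j$ and $K(\ell):=\{j:\ell_j>0\}$.
A \emph{cell of level} $\ell$ is a box
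$\prod_j[a_jb^{-\ell_j},(a_j+1)b^{-\ell_j})\subseteq[0,1)^D$ with integers
$a_j$. Let $\Cc_\ell$ be the set of cells of level $\ell^-$. For a bounded Borel
function $g$ on $[0,1)^D$ and $J\in\Cc_\ell$, define
\[
 \Delta_\ell g(z,z'):=\sum_{w\subseteq K(\ell)}(-1)^{\abs w}g(z'_w,z_{-w}),
 \qquad
 \omega_\ell(g,J):=\sup_{z,z'\in J}\abs{\Delta_\ell g(z,z')}.
\]
The points $(z'_w,z_{-w})$ are the \emph{vertices} of the difference.

Let $E_\ell$ denote averaging over the cells of level $\ell$. The operators
\[
 P_\ell:=\sum_{w\subseteq K(\ell)}(-1)^{\abs w}E_{\ell-\one_w}
\]
are the mutually orthogonal projections onto the Walsh blocks of \cite{Erratum}.
Given $z\in J\in\Cc_\ell$, let $Z$ be uniform on the cell of level $\ell$
containing $z$, and let $Z'$ be independent and uniform on $J$. Then
\begin{equation}\label{eq:average}
 P_\ell g(z)=\mathbb E\,\Delta_\ell g(Z,Z').
\end{equation}
In particular $\abs{P_\ell g}\le\omega_\ell(g,J)$ on $J$, and
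\begin{equation}\label{eq:block}
 \norm{P_\ell g}_2^2\le\sum_{J\in\Cc_\ell}\Vol(J)\,\omega_\ell(g,J)^2,
 \qquad \Vol(J)\le b^{D-\abs\ell}.
\end{equation}

\subsection{The variance of a scrambled net}

Fix $t$ and, for every $m\ge t$, a digital $(t,m,D)$-net in base $b$. Such nets
exist with $t$ depending only on $b$ and $D$ \cite[Chapter~8]{DP}. Let $Q_m(g)$
be the mean of $g$ over this net after nested uniform scrambling. Then
$Q_m(f_d)$ is the order-$d$ scrambled net estimator of $I(f)$. Put
\[
 \Sigma_n(g):=\sum_{\abs\ell>n}\norm{P_\ell g}_2^2.
\]
The next statement is Owen's variance formula \cite{Owen} combined with the bound
on gain coefficients. We quote it from \cite[Section~3]{Erratum}, applied in
dimension $D$ without interlacing.

\begin{proposition}[Variance bound]\label{prop:variance}
For $g\in L_2([0,1)^D)$ the estimator $Q_m(g)$ is unbiased, and
$\Var[Q_m(g)]\le b^{D+t-m}\,\Sigma_{m-t}(g)$.
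\end{proposition}

We shall use without comment that at most $(n+1)^{D-1}$ vectors have
$\abs\ell=n$. Likewise, for fixed $0<q<1$ and $a\ge0$, the sum
$\sum_{i>n}q^i(i+1)^a$ is at most a constant times $q^n(n+1)^a$.

\section{The generalized variation}\label{sec:variation}

Let $u\subseteq\{1,\ldots,s\}$ and let $B\subseteq[0,1]^u$ be a box. Write
$\Delta(F,B;x_{-u})$ for the alternating sum of $F(\cdot,x_{-u})$ over the
corners of $B$. Following the fractional Vitali variation of
\cite{Dick2008,Pan}, put
\[
 V_u(F)^p:=\sup_{\mathcal B}\sum_{B\in\mathcal B}\Vol(B)\,
 \sup_{x_{-u}}\left|\frac{\Delta(F,B;x_{-u})}{\Vol(B)^\lambda}\right|^p.
\]
Here $\mathcal B$ runs over finite families of nondegenerate boxes that do not
overlap, that is, have disjoint interiors. We set $V_\emptyset(F):=\sup\abs F$.

We consider functions $f$ with bounded Borel derivatives $\partial^\tau f$,
$\tau\in\{0,\ldots,r\}^s$, in the following sense. We have $\partial^0f=f$, and
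if $\tau_i<r$, then $\partial^\tau f$ is an indefinite integral of
$\partial^{\tau+e_i}f$ on every line in direction $i$. Define
\[
 \norm f_{r,\lambda,p}^p
 :=\sum_{\tau\in\{0,\ldots,r\}^s}\ \sum_{u\subseteq\{1,\ldots,s\}}
 V_u(\partial^\tau f)^p.
\]

Fixing $x_{-u}=\one$ in every $V_u$ gives an equivalent norm. Indeed,
$\Delta(F,B;x_{-u})$ is a signed sum of anchored differences over the boxes
$B\times\prod_{i\in w}[x_i,1]$ with $w\cap u=\emptyset$. These boxes have volume
at most $\Vol(B)$, and for fixed $w$ they do not overlap. In particular,
$\norm f_{0,1,1}$ is equivalent to $\abs{f(\one)}$ plus the Hardy--Krause
variation.

For $\alpha\in\N$ let $W_1^\alpha$ be the completion of the smooth functions in
the norm $\sum_{\tau\in\{0,\ldots,\alpha\}^s}\norm{\partial^\tau f}_1$. Write
$\Delta(F,B;x_{-u})$ as an integral over $B$, and use
$\norm F_\infty\le\norm F_1+\norm{F'}_1$ in each variable outside $u$. This
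gives
\begin{equation}\label{eq:embedding}
 \norm f_{\alpha-1,1,1}\le C\norm f_{W_1^\alpha}.
\end{equation}

\section{Decay of the oscillations}

A \emph{slab of level $k$ in direction $j$} is a set
$S=\{z\in[0,1)^D:ab^{-k}\le z_j<(a+1)b^{-k}\}$ with $0\le a<b^k$. For
$\beta\ge0$ and $p\ge1$ define
\begin{align*}
 \abs g_{\beta,p}&:=\sup_{\ell}\,b^{\beta\abs\ell}
   \Bigl(\sum_{J\in\Cc_\ell}\omega_\ell(g,J)^p\Bigr)^{1/p},\\
 v_S(g)&:=\sup_{\ell:\,\ell_j>k}b^{\beta\abs\ell}
   \Bigl(\sum_{J\in\Cc_\ell,\,J\subseteq S}\omega_\ell(g,J)^p\Bigr)^{1/p},\\
 [g]_{\beta,p}&:=\sup_{j,k}\Bigl(\sum_Sv_S(g)^p\Bigr)^{1/p}.
\end{align*}
The last sum runs over the $b^k$ slabs of level $k$ in direction $j$. Each slab
may use its own $\ell$ in this sum, and this is where the supremum over families
of boxes in the variation is needed. The term $\ell=0$ shows that
$\sup\abs g\le\abs g_{\beta,p}$.

Let $d\ge r+1$. Given $\ell$, arrange the levels in group $i$ as
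$\ell_{i,1}\ge\cdots\ge\ell_{i,d}$, and put
\[
 n_i:=\ell_{i,r+1},\qquad
 \delta:=\sum_i\sum_{h\le r}(\ell_{i,h}-n_i),\qquad
 \delta':=\sum_i\sum_{h>r+1}(n_i-\ell_{i,h}).
\]
Then $\delta,\delta'\ge0$ and $\abs\ell=d\sum_in_i+\delta-\delta'$.

\begin{lemma}[Interlacing a function of bounded variation]\label{lem:interlace}
If $d\ge r+1$, then
\begin{equation}\label{eq:decay}
 \Bigl(\sum_{J\in\Cc_\ell}\omega_\ell(f_d,J)^p\Bigr)^{1/p}
 \le C\norm f_{r,\lambda,p}\,b^{-\beta\abs\ell-(d-\alpha)\delta-\beta\delta'}.
\end{equation}
If $d>\alpha$, then also $[f_d]_{\beta,p}\le C\norm f_{r,\lambda,p}$.
\end{lemma}

\begin{proof}
As in \cite[Lemma~5.2]{Erratum}, the available derivatives are spent on the
smallest increments. Fix $\ell$ and put
\[
 \gamma:=\lambda-1/p\ge0,\qquad u:=\{i:n_i>0\},\qquad
 \tau_i:=\#\{h\le r:\ell_{i,h}>0\}.
\]
Let $\mathcal R$ be the set of cells with level $n_i^-$ in every coordinate of
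group $i$. For $R\in\mathcal R$, the image $\D_d(R)$ lies in a closed $b$-adic
box $\overline R$ with sides $b^{-dn_i^-}$. Its sides outside $u$ are $[0,1]$.
Define
\[
 a_R:=\Vol(\overline R)^{-\gamma}
 \sup\abs{\Delta(\partial^\tau f,B;x_{-u})},
\]
where the supremum is over all $x_{-u}$ and all boxes
$B\subseteq\prod_{i\in u}\overline R_i$. Since $\gamma\ge0$,
\begin{equation}\label{eq:disjoint}
 \sum_Ra_R^p\le V_u(\partial^\tau f)^p
\end{equation}
for every family of nonoverlapping boxes $\overline R$ with the same pair
$(\tau,u)$, even if they come from different vectors $\ell$.

\paragraph{One cell.}
Let $z,z'\in J\in\Cc_\ell$. In $\Delta_\ell f_d(z,z')$, expand the differences
in the coordinates $(i,h)$ with $h>r+1$. This gives at most $2^D$ mixed
differences in the active coordinates with $h\le r+1$. Those coordinates vary
only beyond digit $\ell_{i,h}^-\ge n_i^-$. Hence the vertices of each such
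difference lie in a single $R\in\mathcal R$, and this $R$ meets $J$.

After interlacing, each term is a mixed difference of $f$. Its increments in the
variable $x_i$ have absolute values at most $b^{-d(\ell_{i,h}-1)}$. Apply the
fundamental theorem of calculus to the increments with $h\le r$. The result is
their product times an average of differences of $\partial^\tau f$ in the
variables $u$. All arguments lie in the convex hull of the vertices, and hence
in $\overline R$. Since
\[
 d\sum_i\Bigl(\sum_{h\le r}\ell_{i,h}+\gamma n_i\Bigr)
 =d\beta\sum_in_i+d\delta
 =\beta\abs\ell+(d-\beta)\delta+\beta\delta',
\]
we obtain
\begin{equation}\label{eq:one-cell}
 b^{\beta\abs\ell}\,\omega_\ell(f_d,J)
 \le Cb^{-(d-\beta)\delta-\beta\delta'}\max_{R\cap J\ne\emptyset}a_R.
\end{equation}
Each $R$ meets at most $b^\delta$ cells of $\Cc_\ell$. Sum the $p$th powers of
\eqref{eq:one-cell} and use \eqref{eq:disjoint} and $d-\beta-1/p=d-\alpha$. This
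proves \eqref{eq:decay}.

\paragraph{One slab.}
Let $\eta:=(d-\alpha)p>0$. Let $S$ be a slab of level $k$ in a direction $j$ of
group $i$, and suppose $\ell_j>k$. Put $\nu:=\min(k,n_i^-)$, and let $S^{(\nu)}$
be the slab of level $\nu$ containing $S$. Every $R$ that meets $S$ lies in
$S^{(\nu)}$.

If $\nu<k$, then $n_i^-=\nu<k\le\ell_j^-$. Thus $\delta\ge k-\nu$, and at most
the fraction $b^{-(k-\nu)}$ of the cells meeting a given $R$ lie in $S$. Both
statements are trivial if $\nu=k$. Therefore \eqref{eq:one-cell} gives
\[
 b^{\beta p\abs\ell}\sum_{J\subseteq S}\omega_\ell(f_d,J)^p
 \le Cb^{-\eta\delta-(k-\nu)}\sum_{R\subseteq S^{(\nu)}}a_R^p
 \le Cb^{-(1+\eta)(k-\nu)}\,w(S^{(\nu)}).
\]
Here, for a slab $S'$ of level $\nu$, the number $w(S')$ is the supremum of
$\sum_{R\subseteq S'}a_R^p$ over all $\ell$ with $n_i^-\ge\nu$.

\paragraph{All slabs.}
Boxes $\overline R$ from different slabs of level $\nu$ differ in one of the
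first $d\nu$ digits of $x_i$, so they do not overlap. Choose one vector $\ell$
for each slab, group the slabs by $(\tau,u)$, and apply \eqref{eq:disjoint}.
This shows that $\sum_{S'}w(S')\le\norm f_{r,\lambda,p}^p$. Each $S'$ contains
$b^{k-\nu}$ slabs of level $k$. Hence
\[
 \sum_Sv_S(f_d)^p
 \le C\sum_{\nu=0}^kb^{-\eta(k-\nu)}\norm f_{r,\lambda,p}^p
 \le C\norm f_{r,\lambda,p}^p.\qedhere
\]
\end{proof}

The first part already gives a variation theorem for ordinary scrambled nets.

\begin{theorem}[Scrambled nets without adaptation]\label{thm:plain}
Suppose that $d>\alpha$ and $\beta>0$, or that $d=1$ and $r=0$. Then
\[
 \Var[Q_m(f_d)]\le C\norm f_{r,\lambda,p}^2\,b^{-2\rho m}(m+1)^{s-1}.
\]
\end{theorem}

\begin{proof}
Combine \eqref{eq:block} with \eqref{eq:decay}. Use the monotonicity of sequence
norms if $p\le2$, and H\"older's inequality if $p>2$. Since
$\beta+1/\max(p,2)=\rho-1/2$, this gives
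\[
 \norm{P_\ell f_d}_2^2
 \le C\norm f_{r,\lambda,p}^2\,b^{-(2\rho-1)\abs\ell-c(\delta+\delta')}.
\]
In the second case of the theorem $\delta=\delta'=0$. The vector $\ell$ is
determined by $(n_i)$ and by the deviations of its entries from the $n_i$. The
absolute values of these deviations sum to $\delta+\delta'$. For given
deviations and given $\abs\ell$, there are at most $(\abs\ell+1)^{s-1}$ choices
of $(n_i)$. The sum over the deviations converges. Now sum over $\abs\ell>m-t$
and apply Proposition~\ref{prop:variance}.
\end{proof}

When $p=1$, the variation has integer order. The next lemma covers fractional
orders.

\begin{lemma}[Fractional integrals of measures]\label{lem:fractional}
Let $1<\alpha<d$ be real, $\beta=\alpha-1$, and
\begin{equation}\label{eq:fractional}
 f(x)=\int_{[0,1]^s}\prod_{i=1}^s(y_i-x_i)_+^{\beta}\dd\mu(y),
\end{equation}
where $\mu$ is a signed measure of total variation at most one. Then
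$[f_d]_{\beta,1}\le C$.
\end{lemma}

\begin{proof}
By the triangle inequality we may take $\mu$ to be a point mass. The
oscillations then factor over the groups. It therefore suffices to bound
$\abs{f_d}_{\beta,1}$ and $[f_d]_{\beta,1}$ for $s=1$.

A smooth partition of unity gives $(y-x)_+^\beta=\sum_{n\ge0}\phi_n(x)$ on
$[0,1]$. Here $\phi_n$ is supported in $0\le y-x\le b^{d-dn}$, and
$\abs{\phi_n^{(\tau)}}\le Cb^{-dn(\beta-\tau)}$ for $0\le\tau\le d$. In this
proof put $\delta:=\sum_h(\ell_h-n)_+$ and $\delta':=\sum_h(n-\ell_h)_+$. Use
derivatives for the coordinates with $\ell_h>n$, and the triangle inequality for
the others. Then
\[
 \omega_\ell(\phi_n\circ\D_d,J)\le Cb^{-dn\beta-d\delta}
 =Cb^{-\beta\abs\ell-(d-\beta)\delta-\beta\delta'}.
\]
The function $\phi_n\circ\D_d$ vanishes outside at most $C$ cells of level
$(n,\ldots,n)$, and each of these meets at most $b^\delta$ cells $J$. So
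$b^{\beta\abs\ell}\sum_J\omega_\ell\le Cb^{-(d-\alpha)\delta-\beta\delta'}$.
Since $\delta+\delta'\ge\abs{\ell_1-n}$, the sum over $n$ is at most $C$. This
bounds $\abs{f_d}_{\beta,1}$.

Now consider slabs of level $k$. The terms with $n\ge k$ all vanish outside the
same $C$ slabs, and together they contribute at most $C$ to each. A term with
$n<k$ vanishes outside $Cb^{k-n}$ slabs. As in Lemma~\ref{lem:interlace}, we
have $\delta\ge k-n$ and gain the fraction $b^{-(k-n)}$ in the count of cells.
The term thus contributes at most $Cb^{-(1+d-\alpha)(k-n)}$ to each slab.
Summation proves the claim.
\end{proof}

\section{Walsh blocks and the support of a residual}

In this section and the next, $\beta\ge0$ is arbitrary and $1\le p<2$. By
\eqref{eq:block},
\begin{equation}\label{eq:crude}
 \Sigma_n(g)\le C\abs g_{\beta,p}^2\,b^{-(2\beta+1)n}(n+1)^{D-1}.
\end{equation}
We now give a condition, testable by sampling, under which the last factor can
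be dropped.

Let $[z]_\ell$ be the lower corner of the cell of level $\ell$ containing $z$.
The piecewise constant sparse grid interpolant of Smolyak (see \cite{DTU}) is
\[
 G_ng(z):=\sum_{\abs\ell\le n}\Delta_\ell g\bigl([z]_\ell,[z]_{\ell^-}\bigr).
\]
It is determined by at most $(n+1)^Db^n$ values of $g$.

\begin{lemma}[Sparse grid residual]\label{lem:sparse}
If $\abs\ell>n$ and $z,z'\in J\in\Cc_\ell$, then $\Delta_\ell(G_ng)(z,z')=0$. If
$\beta>0$, then
\[
 \sup\abs{g-G_ng}\le C\abs g_{\beta,p}\,b^{-\beta n}(n+1)^{D-1}.
\]
\end{lemma}

\begin{proof}
The summand of $G_ng$ with index $\ell'$ is constant on cells of level $\ell'$.
If $\abs{\ell'}<\abs\ell$, then $\ell'_j\le\ell_j^-$ for some $j\in K(\ell)$. On
$J$ the summand does not depend on $z_j$, so its difference vanishes.

The sum of the summands over $\ell\in\{0,\ldots,M\}^D$ telescopes to
$g([z]_{(M,\ldots,M)})$. Changing one coordinate at a time shows that this is
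within $D\abs g_{\beta,p}b^{-\beta M}$ of $g(z)$. Each summand is at most
$\abs g_{\beta,p}b^{-\beta\abs\ell}$ in absolute value. Let $M\to\infty$ and sum
over $\abs\ell>n$.
\end{proof}

\begin{lemma}[Removal of the logarithm]\label{lem:key}
Let $v:=\abs g_{\beta,p}<\infty$, $\theta>0$ and $0\le n'\le n$. Put
\[
 A:=\begin{cases}
 \{z:\abs{g(z)}>\theta\},&\beta=0,\\
 \{z:\abs{g(z)-G_{n'}g(z)}>\theta\},&\beta>0.
 \end{cases}
\]
Then
\begin{equation}\label{eq:key}
 \Sigma_n(g)\le Cb^{-(2\beta+1)n}
 \Bigl[v^2\bigl(1+b^n\Vol(A)\bigr)^2
 +(n+1)^{D-1}v^p\,(b^{\beta n}\theta)^{2-p}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_\ell$ be the function equal to $\min(\omega_\ell(g,J),2^D\theta)$ on
each $J\in\Cc_\ell$. Then
\[
 \norm{\xi_\ell}_2^2\le(2^D\theta)^{2-p}\,b^{D-\abs\ell}\,v^pb^{-\beta p\abs\ell}.
\]
Hence $\sum_{\abs\ell>n}\norm{\xi_\ell}_2^2$ is bounded by the second term of
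\eqref{eq:key}.

\paragraph{The case $\beta=0$.}
We have $\abs{P_\ell(g\one_{A^c})}\le2^D\theta$, and
$\abs{P_\ell g}\le\omega_\ell(g,J)$ on $J$. Therefore
\[
 \abs{P_\ell g}\le\abs{P_\ell(g\one_A)}+\xi_\ell.
\]
By orthogonality,
$\sum_\ell\norm{P_\ell(g\one_A)}_2^2\le\norm{g\one_A}_2^2\le v^2\Vol(A)$. This
proves \eqref{eq:key}.

\paragraph{The case $\beta>0$.}
Let $\abs\ell>n$ and use \eqref{eq:average}. By Lemma~\ref{lem:sparse}, the
difference $\Delta_\ell g(Z,Z')$ is also a difference of $g-G_{n'}g$. If no
vertex lies in $A$, its absolute value is therefore at most $\xi_\ell(z)$. In
any event it is at most $vb^{-\beta\abs\ell}$. Each of the at most $2^D$
vertices is uniform on a subbox of $J$ of relative volume at least $b^{-D}$.
Consequently
\begin{equation}\label{eq:density}
 \abs{P_\ell g}\le\xi_\ell+(2b)^D\,vb^{-\beta\abs\ell}\,E_{\ell^-}\one_A.
\end{equation}
Put $\eps:=\min(\beta,1/2)$. Since $E_{\ell^-}$ is an orthogonal projection,
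\begin{equation}\label{eq:energy}
 \sum_{\abs\ell>n}b^{-2\beta\abs\ell}\norm{E_{\ell^-}\one_A}_2^2
 \le b^{-(2\beta-\eps)n}
 \Bigl\langle\one_A,\sum_{\ell\in\Nzero^D}b^{-\eps\abs\ell}E_{\ell^-}\one_A\Bigr\rangle.
\end{equation}
Two numbers that share $i$ digits are at distance at most $b^{-i}$. Summing a
geometric series in each coordinate shows that the operator on the right has a
nonnegative kernel bounded by $C\prod_j\abs{z_j-z'_j}^{\eps-1}$.

Let $q:=2/(1+\eps)$ and $q':=2/(1-\eps)$. By the Hardy--Littlewood--Sobolev
theorem \cite[Chapter~V, Theorem~1]{Stein}, convolution with $\abs x^{\eps-1}$
is bounded from $L_q(\mathbb R)$ to $L_{q'}(\mathbb R)$. Apply this in one
coordinate after another. Minkowski's integral inequality permits the required
exchanges of norms, because $q\le q'$. The product kernel is thus bounded from
$L_q$ to $L_{q'}$ in $D$ variables. Hence the inner product in \eqref{eq:energy}
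is at most
\[
 C\norm{\one_A}_q^2=C\Vol(A)^{1+\eps}.
\]
So \eqref{eq:energy} is at most $Cb^{-(2\beta+1)n}(b^n\Vol(A))^{1+\eps}$.
Together with \eqref{eq:density}, this proves \eqref{eq:key}.
\end{proof}

\section{The two-stage estimator and the main theorem}

\subsection{Decomposition into slabs}

Given $m$, put
\[
 k:=\Bigl\lfloor\frac m{2D}\Bigr\rfloor,\qquad n:=m-k,\qquad
 \kappa:=\floor{k/2},\qquad L:=b^{k-\kappa},
\]
and $n':=n-t-\lceil D\log_b(n+1)\rceil$. We assume that $m$ is so large that
$n'\ge0$.

Write $\bar z_i:=b^{-k}\floor{b^kz_i}$. For $1\le j\le D$ and $0\le a<b^k$,
define on $[0,1)^D$
\begin{align*}
 g_{j,a}(z):={}&f_d\bigl(\bar z_1,\ldots,\bar z_{j-1},(a+z_j)b^{-k},z_{j+1},\ldots,z_D\bigr)\\
 &-f_d\bigl(\bar z_1,\ldots,\bar z_{j-1},ab^{-k},z_{j+1},\ldots,z_D\bigr).
\end{align*}
Let $I_0$ be the mean of $f_d$ over the grid $b^{-k}\{0,\ldots,b^k-1\}^D$.
Truncating one coordinate after another gives the telescoping identity
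\begin{equation}\label{eq:telescope}
 I(f)=I_0+b^{-k}\sum_{j=1}^D\sum_{a=0}^{b^k-1}\int_{[0,1)^D}g_{j,a}(z)\dd z.
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
For every $j$,
\[
 \sum_a\abs{g_{j,a}}_{\beta,p}^p\le\bigl(b^{-\beta k}[f_d]_{\beta,p}\bigr)^p.
\]
\end{lemma}

\begin{proof}
Let $S$ be the slab of level $k$ in direction $j$ with index $a$, and fix
$\ell'\in\Nzero^D$. If $\ell'_i>k$ for some $i<j$, then
$\omega_{\ell'}(g_{j,a},\cdot)=0$. Otherwise define $\ell$ by
$\ell_j:=k+\max(\ell'_j,1)$ and $\ell_i:=\ell'_i$ for $i\ne j$. The substitution
$z_j\mapsto(a+z_j)b^{-k}$ maps the cells $J'\in\Cc_{\ell'}$ bijectively onto the
cells $J\in\Cc_\ell$ contained in $S$. Replacing $z_i$ by $\bar z_i$ for $i<j$
does not leave such a cell.

If $\ell'_j\ge1$, the second term of $g_{j,a}$ cancels in $\Delta_{\ell'}$. If
$\ell'_j=0$, the two terms together form a difference in coordinate $j$. In both
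cases $\omega_{\ell'}(g_{j,a},J')\le\omega_\ell(f_d,J)$. Since
$\abs\ell\ge\abs{\ell'}+k$, it follows that
$\abs{g_{j,a}}_{\beta,p}\le b^{-\beta k}v_S(f_d)$. Sum the $p$th powers.
\end{proof}

\subsection{The estimator}

\paragraph{Pilot stage.}
Draw independent uniform points $Z_1,\ldots,Z_{b^n}$ in $[0,1)^D$. For every
pair $(j,a)$ compute
\[
 T_{j,a}:=\max_i\abs{g_{j,a}(Z_i)},\qquad
 T'_{j,a}:=\max_i\abs{g_{j,a}(Z_i)-G_{n'}g_{j,a}(Z_i)}.
\]
For each $j$, mark the $L$ indices $a$ with the largest $T_{j,a}$, and also the
$L$ indices with the largest $T'_{j,a}$. Break ties by the order of the indices.

\paragraph{Main stage.}
Put $m_{j,a}:=n+\kappa$ if $(j,a)$ is marked, and $m_{j,a}:=n$ otherwise. Using
scramblings that are independent of one another and of the pilot sample, return
\[
 \widehat I_m(f):=I_0+b^{-k}\sum_{j,a}Q_{m_{j,a}}(g_{j,a}).
\]
The construction uses neither $\alpha$, nor $p$, nor a bound on the variation.

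\begin{theorem}[Main theorem]\label{thm:main}
Let $f$ be a bounded Borel function. The estimator $\widehat I_m(f)$ is unbiased
and uses at most $(10D+1)b^m$ values of $f$. For all $\beta\ge0$ and $1\le p<2$,
\begin{equation}\label{eq:main}
 \Var[\widehat I_m(f)]\le C\,[f_d]_{\beta,p}^2\,b^{-(2\beta+2)m}.
\end{equation}
In particular, if $p<2$ and $d>\alpha=r+\lambda$, then
\[
 \bigl(\mathbb E\abs{\widehat I_m(f)-I(f)}^2\bigr)^{1/2}
 \le C\norm f_{r,\lambda,p}\,b^{-(\alpha+1-1/p)m}.
\]
\end{theorem}

\begin{proof}
The term $I_0$ needs $b^{kD}\le b^m$ values. Each sparse grid needs at most
$b^n$ values of $g_{j,a}$, by the choice of $n'$. For fixed $j$, the pilot stage
thus needs at most $2b^m$ values of the functions $g_{j,a}$. The main stage
needs at most $b^m+2Lb^{n+\kappa}=3b^m$. Each of these costs two values of $f$,
which gives the stated count.

Given the pilot sample, the summands of $\widehat I_m(f)$ are independent. The
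conditional mean is $I(f)$ by \eqref{eq:telescope}. Hence the estimator is
unbiased, and
\begin{equation}\label{eq:split}
 \Var[\widehat I_m(f)]\le b^{-2k}\sum_{j,a}
 \Bigl(\Var[Q_{n+\kappa}(g_{j,a})]+\pi_{j,a}\Var[Q_n(g_{j,a})]\Bigr),
\end{equation}
where $\pi_{j,a}$ is the probability that $(j,a)$ is not marked.

Fix $j$, and put $v_a:=\abs{g_{j,a}}_{\beta,p}$ and
$W:=b^{-\beta k}[f_d]_{\beta,p}$. We may assume $0<W<\infty$.
Lemma~\ref{lem:local} gives $\sum_av_a^p\le W^p$, and therefore
$\sum_av_a^2\le W^2$.

\paragraph{Marked slabs.}
By Proposition~\ref{prop:variance} and \eqref{eq:crude},
\begin{equation}\label{eq:marked}
 \sum_a\Var[Q_{n+\kappa}(g_{j,a})]
 \le CW^2b^{-(2\beta+2)n}\,b^{-2\kappa}(m+1)^{D-1}.
\end{equation}

\paragraph{The probability of missing a slab.}
Let $T_a^*:=T_{j,a}$ if $\beta=0$, and $T_a^*:=T'_{j,a}$ if $\beta>0$. Put
$\Lambda:=(n+1)^{D(\beta+1)}$. There is a constant $C_0$ such that, for every
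pilot sample,
\[
 T_a^*\le C_0\Lambda b^{-\beta n}v_a.
\]
This follows from $\sup\abs{g_{j,a}}\le v_a$ if $\beta=0$, and from
Lemma~\ref{lem:sparse} and the choice of $n'$ if $\beta>0$. Define the
deterministic threshold
\[
 \theta:=C_0\Lambda b^{-\beta n}\,WL^{-1/p}.
\]
If $T_a^*>\theta$, then $v_a^p>W^p/L$. This holds for fewer than $L$ indices. So
every index with $T_a^*>\theta$ is marked.

Let $A_a$ be the set of Lemma~\ref{lem:key} for $g_{j,a}$, $\theta$ and $n'$. If
$(j,a)$ is not marked, then no pilot point lies in $A_a$. Thus
\begin{equation}\label{eq:miss}
 \pi_{j,a}\le\exp\bigl(-b^n\Vol(A_a)\bigr).
\end{equation}

\paragraph{Unmarked slabs.}
Apply Proposition~\ref{prop:variance}, and then Lemma~\ref{lem:key} with $n-t$
in place of $n$. The function $(1+x)^2e^{-x}$ is bounded for $x\ge0$. Hence
\eqref{eq:miss} gives
\[
 \pi_{j,a}\Var[Q_n(g_{j,a})]\le Cb^{-(2\beta+2)n}
 \Bigl[v_a^2+(m+1)^{D-1}v_a^p\,(\Lambda WL^{-1/p})^{2-p}\Bigr].
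\]
Sum over $a$ and $j$, and insert the result and \eqref{eq:marked} into
\eqref{eq:split}. We obtain
\[
 \Var[\widehat I_m(f)]\le Cb^{-2k}W^2b^{-(2\beta+2)n}
 \Bigl[1+(m+1)^{D-1}\bigl(b^{-2\kappa}+\Lambda^{2-p}L^{1-2/p}\bigr)\Bigr].
\]
Both $b^\kappa$ and $L$ grow exponentially in $m$, whereas $\Lambda$ grows
polynomially. Since $p<2$, the bracket is bounded. The factor before it equals
$C[f_d]_{\beta,p}^2b^{-(2\beta+2)m}$. This proves \eqref{eq:main}, and
Lemma~\ref{lem:interlace} gives the last assertion.
\end{proof}

\section{Lower bounds and optimal rates}

The first two bounds below use Bakhvalov's method \cite{Bakhvalov}. The third
uses Roth's method \cite{Roth}, here with wavelets of Alpert's type
\cite{Alpert}. Its deterministic counterpart for higher smoothness is due to
Bykovskii and Temlyakov; see \cite[Chapter~8]{DTU}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $N\ge2$.
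\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For all parameters, $e(N)\ge cN^{-\beta-1}$.
\item If $\lambda<1$, then $e(N)\ge cN^{-\alpha-1/2}(\log N)^{(s-1)/2}$.
\item If $\lambda=1/p$, then $e^{\rm lin}(N)\ge cN^{-r-1}(\log N)^{(s-1)/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $n$ with $2N\le2^n<4N$. A dyadic box has \emph{shape} $j\in\Nzero^s$ if
its sides are $2^{-j_i}$. There are at least $cn^{s-1}$ shapes with $\abs j=n$.
Given $N$ nodes, at least half of the boxes of each such shape have no node in
their interior.

Let $\psi$ be smooth and supported in $(0,1)$, with positive integral. For (a)
and (b) it suffices, by Fubini's theorem, to bound from below the mean square
error of deterministic algorithms on a random integrand of norm at most $C$.

(a) Take $f(x)=\pm2^{-n\beta}\psi(2^nx_1-a)$, with a random sign and with $a$
uniform on $\{0,\ldots,2^n-1\}$. Put $\gamma=\lambda-1/p$. For an interval $B$
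of length $h$ we have
$\abs{\Delta(\partial^\tau f,B)}\le C2^{-n\gamma}\min(1,2^nh)$. Since
$(1-\gamma)p\ge1$, the interval contributes at most $C\min(1,2^nh)$ to
$V_{\{1\}}(\partial^\tau f)^p$. Only intervals meeting the interior of
$[a2^{-n},(a+1)2^{-n}]$ contribute, and all but two of them lie inside it. Hence
$\norm f_{r,\lambda,p}\le C$.

With probability at least $1/2$, the function $f$ vanishes at all nodes that the
algorithm uses for the zero function. The output is then the same for both
signs, whereas $I(f)=\pm c2^{-n(\beta+1)}$.

(b) For a dyadic box $B$ let $\psi_B$ be the tensor product of $\psi$, rescaled
to $B$. Take $f=2^{-n\alpha}\sum_B\pm\psi_B$, with independent random signs,
where $B$ runs over all dyadic boxes of volume $2^{-n}$. Treat each shape
separately. For a box $B'\subseteq[0,1]^u$ with sides $h_i$ this gives
\[
 \abs{\Delta(\partial^\tau f,B';x_{-u})}
 \le C\sum_{j\in\Nzero^s}2^{-\lambda\abs j}\prod_{i\in u}\min(1,2^{j_i}h_i)
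 \le C\Vol(B')^\lambda,
\]
because $0<\lambda<1$. Hence $\norm f_{r,\lambda,p}\le C$.

At each node, reveal to the algorithm the signs of all boxes having that node in
their interior. At the end, at least $cn^{s-1}2^n$ signs remain conditionally
independent and symmetric. The conditional variance of $I(f)$ is therefore at
least $cn^{s-1}2^n2^{-2n(\alpha+1)}$.

(c) For $y\in[0,1]^s$ put $\phi_y(x):=\prod_i(y_i-x_i)_+^r/r!$, where
$(y_i-x_i)_+^0$ is the indicator of $x_i<y_i$. Each $\partial^\tau\phi_y$ is a
product of bounded monotone functions. Since $\lambda p=1$, it follows that
$\norm{\phi_y}_{r,\lambda,p}\le C$. A realization of a linear rule has error
\[
 \mathcal K(y)=\prod_i\frac{y_i^{r+1}}{(r+1)!}-\sum_\nu w_\nu\phi_y(x_\nu)
\]
on $\phi_y$.

Project the Legendre polynomial of degree $r+1$ on $[0,1]$ onto the functions
that are polynomials of degree at most $r$ on each half of $[0,1]$. The
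projection is nonzero, because the Legendre polynomial has at most $r$ zeros in
$(0,1/2)$. Normalize it in $L_2$ and call it $H$. Then $H$ is orthogonal to all
polynomials of degree at most $r$, but not to $y^{r+1}$. Its normalized tensor
products $H_B$ on the dyadic boxes $B$ are orthonormal.

Suppose $B$ has no node in its interior. Then, for each $\nu$, the function
$y\mapsto\phi_y(x_\nu)$ is a polynomial of degree at most $r$ in some variable
on that interior. Hence $\abs{\langle\mathcal K,H_B\rangle}=c\Vol(B)^{r+3/2}$.
Bessel's inequality gives
\begin{equation}\label{eq:roth}
 \int_{[0,1]^s}\mathcal K(y)^2\dd y\ge cn^{s-1}2^{-n(2r+2)}.
\end{equation}
Take expectations. For some $y$, the mean square error on $\phi_y$ is at least
the right-hand side.
\end{proof}

\begin{corollary}[Optimal root mean square rates]\label{cor:rates}
For $N\ge2$,
\[
 e(N)\asymp\begin{cases}
 N^{-\alpha-1+1/p},&1\le p<2,\\
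 N^{-\alpha-1/2}(\log N)^{(s-1)/2},&p\ge2,\ \lambda<1.
 \end{cases}
\]
In the second case $e^{\rm lin}(N)\asymp e(N)$. If $p<2$ and $\lambda=1/p$, then
\[
 e^{\rm lin}(N)\asymp(\log N)^{(s-1)/2}\,e(N).
\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:plain} with a suitable $d$ and the
largest $m$ that the budget permits. For bounded $N$ use the zero algorithm. The
lower bounds are in Proposition~\ref{prop:lower}.
\end{proof}

\begin{corollary}[Integrable mixed derivatives]\label{cor:sobolev}
For $\alpha\in\N$, the optimal errors on the unit ball of $W_1^\alpha$ satisfy
\[
 e(N)\asymp N^{-\alpha},\qquad
 e^{\rm lin}(N)\asymp N^{-\alpha}(\log N)^{(s-1)/2}.
\]
For real $\alpha>1$, the optimal error on the class \eqref{eq:fractional}
satisfies $e(N)\asymp N^{-\alpha}$.
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{eq:embedding}, Lemma~\ref{lem:fractional},
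and Theorems~\ref{thm:plain} and~\ref{thm:main}.

With $\beta=\alpha-1$, the functions in Proposition~\ref{prop:lower}(a) have
bounded $W_1^\alpha$ norm. In (c), replace $\phi_y$ by the average of
$\phi_{y'}$ over $y'\in y+[0,\eps]^s$. These averages have bounded $W_1^\alpha$
norm, and their errors tend to $\mathcal K(y)$ for almost every $y$ as
$\eps\to0$. Fatou's lemma and \eqref{eq:roth} give the bound for linear rules.

For real $\alpha>1$, write $\psi(x)=\int_{\mathbb R}(y-x)_+^\beta\chi(y)\dd y$,
where $\chi$ is a multiple of the Weyl derivative of $\psi$ of order $\alpha$.
The function $\chi$ is bounded, vanishes for $y\ge1$, and is
$O(\abs y^{-\alpha-1})$. So it is integrable, and
\[
 2^{-n\beta}\psi(2^nx_1-a)
 =\int_{\mathbb R}\bigl((y+a)2^{-n}-x_1\bigr)_+^\beta\chi(y)\dd y.
\]
After multiplication by $c\prod_{i>1}(1-x_i)^\beta$, these functions belong to
the class \eqref{eq:fractional}. The argument of (a) applies to them.
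\end{proof}

\begin{remark}
All statements concern fixed dimension, and the constants may grow quickly with
$s$ and $d$. For $p<2$ and $1/p<\lambda<1$ we determine $e(N)$, but locate
$e^{\rm lin}(N)$ only up to the factor $(\log N)^{(s-1)/2}$. The variation
withdrawn in \cite{Erratum} restricts the digit positions of the increments. It
differs from the one used here, and our theorems say nothing about it.
\end{remark}

\end{document}
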